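# A Short Proof That Telling JR from EJR+ Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer, Glessen, and Peters ask whether a given approval election has a committee that satisfies JR but violates EJR+. Their leading theorem states that this problem is NP-complete and W[1]-hard with respect to the committee size. We prove it in a few lines, by a direct reduction from Hitting Set with two kinds of voters. The reduction (i) gives W[2]-hardness and (ii) produces elections in which every committee satisfies JR. We also give short proofs of their other hardness results for decision problems, again with W[2] in place of W[1].

## 1 Introduction

In approval-based multiwinner voting, proportionality is usually expressed through axioms that protect large groups of like-minded voters. Two prominent ones are justified representation (JR) [Aziz et al., 2017] and its strengthening EJR+ [Brill and Peters, 2023]. Both are easy to check for a single committee. Questions about the set of all committees that satisfy them are harder.

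Boehmer et al. [2026] study several such questions, beginning with whether the two axioms admit the same committees in a given election. Their Theorem 3.1 states that detecting a difference is NP-complete, and W[1]-hard for the parameter $k$, the committee size. (Theorem numbers and proofs of theirs refer to the arXiv version of November 2025.) Their proof balances the two axioms against each other: JR forces a committee to contain a vertex of every color of a graph, and the failure of EJR+ forces these vertices to be independent.

This raises our *research question*: does hardness require any interplay between the two axioms? It does not. If an unelected candidate is approved by everyone, EJR+ demands that some voter approve the entire committee. This demand fails exactly when the committee hits every voter's set of *disapproved* candidates, which is already a hitting set condition. Adding many voters who disapprove just one candidate makes all other demands, including JR, hold automatically.

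### 1.1 Our Contributions

Our main contribution is a simpler proof of Theorem 3.1 of Boehmer et al., given in full in Section 3.1. The only outside result it uses is the hardness of Hitting Set.

The original proof has two stages. It first reduces a bounded-occurrence variant of 3-SAT to Multicolored Independent Set on 2-regular graphs with three vertices per color. It then builds an election with three kinds of voters and four kinds of candidates, tunes $n/k$ to an exact value, and examines four kinds of cohesive groups. Our proof is a single reduction with two kinds of voters and two auxiliary candidates, and it needs only a lower bound on $n/k$.

The new proof also closes a gap. With $h$ colors and three vertices per color, Multicolored Independent Set can be solved by trying $3^h$ selections. The original reduction therefore gives NP-hardness but, as written, not the stated W[1]-hardness. Ours gives W[2]-hardness, which implies it.

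For completeness, we also treat the remaining hardness claims for decision problems in that paper. They concern (i) separating JR from 2-EJR+, (ii) finding two distant proportional committees, and (iii) finding a proportional committee that contains two given candidates. These proofs appear in the appendix, and the main proof does not depend on them.

### 1.2 Related Work

Our starting point is the paper of Boehmer et al. [2026], from which all problems considered here are taken. We know of no other proof of their Theorem 3.1. Our appendix borrows an idea from the proof of their Theorem 3.3: it uses blocks of voters in which just under $n/k$ members approve only the block's own candidate. We do not revisit their algorithms or experiments.

Bredereck et al. [2019] earlier studied the complexity of counting JR committees and of finding small candidate sets that satisfy JR. Set Cover, which is Hitting Set with the roles of sets and elements exchanged, is a familiar source of hardness in this area. Elkind et al. [2023] use it for small justifying groups, and Tao et al. [2024] use it to prove W[2]-hardness of maximizing the degree of (extended) justified representation.

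Letting voters approve the *complements* of given sets also has a precedent. Janeczko and Faliszewski [2022] do so to show that counting cohesive groups is #P-hard. In their reduction a solution corresponds to a group of voters, whereas in ours it corresponds to a committee.

## 2 Preliminaries

**Model and Notation.** We write $[t]=\{1,\dots,t\}$. An *election* $(N,C,A,k)$ consists of a set $N$ of $n$ voters, a set $C$ of candidates, a ballot $A_i\subseteq C$ for each $i\in N$, and a positive integer $k\le |C|$. A *committee* is a set $W\subseteq C$ with $|W|=k$. Voter $i$ is *represented* by $W$ if $A_i\cap W\ne\emptyset$.

**Proportionality Axioms.** It is convenient to define the axioms through their violations.

**Definition 2.1.** A *violation* for a committee $W$ is a triple $(c,\ell,N')$ with $c\in C\setminus W$, $\ell\in[k]$, and $N'\subseteq N$, such that $|N'|\ge \ell n/k$ and every $i\in N'$ satisfies $c\in A_i$ and $|A_i\cap W|<\ell$. For $t\in[k]$, the committee satisfies *$t$-EJR+* if it has no violation with $\ell\le t$. The cases $t=1$ and $t=k$ are called *JR* and *EJR+*.

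To test these axioms, count for each $c\notin W$ and $\ell\in[k]$ the approvers of $c$ who approve fewer than $\ell$ members of $W$ [Brill and Peters, 2023]. This takes polynomial time. Hence every problem in Section 3 lies in NP, with the requested committees as certificates.

**Example 2.1.** Let $k=2$. Voter 1 has ballot $\{u_3,d,z\}$, voter 2 has ballot $\{u_1,d,z\}$, and four more voters have ballot $\{u_1,u_2,u_3,d\}$. Every voter approves exactly one member of $\{u_2,z\}$. This committee thus satisfies JR, but has the violation $(d,2,N)$. The committee $\{u_1,z\}$ satisfies EJR+, since it represents everyone and voter 2 approves both members.

**Parameterized Complexity.** All our reductions start from the following problem.

> **Hitting Set**
>
> **Input:** A finite set $U$, subsets $S_1,\dots,S_r\subseteq U$ with $r\ge1$, and an integer $h$ with $1\le h\le |U|$.
>
> **Question:** Is there a *hitting set*, that is, a subset of $U$ meeting every $S_j$, with at most $h$ elements?

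Hitting Set is NP-complete [Garey and Johnson, 1979, problem SP8] and W[2]-complete for the parameter $h$ [Cygan et al., 2015, Chapter 13]. Since $\mathrm{W}[1]\subseteq\mathrm{W}[2]$, every W[2]-hard problem is W[1]-hard. As $h\le|U|$, any solution can be enlarged to exactly $h$ elements.

## 3 Algorithmic Analysis

We first prove the main theorem and then state the supplementary results.

### 3.1 Differentiating Proportionality Axioms

Since EJR+ implies JR, the two axioms differ on an election precisely when the following question has a positive answer.

> **JR-not-EJR+**
>
> **Input:** An election $(N,C,A,k)$.
>
> **Question:** Does some committee satisfy JR and violate EJR+?

**Theorem 3.1.** *JR-not-EJR+ is NP-complete. For the parameter $k$, it is W[2]-hard and hence W[1]-hard. Hardness holds even for elections in which every committee satisfies JR.*

*Proof.* Membership in NP was shown in Section 2. Given an instance of Hitting Set, take two new elements $d$ and $z$, and set
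$$C=U\cup\{d,z\},\qquad k=h+1.$$
The voters are as follows:

- For each $j\in[r]$, there is a *set-voter* with ballot $C\setminus S_j$.
- There are $kr$ *filling-voters* with ballot $C\setminus\{z\}$.

Consider any violation $(c,\ell,N')$ for any committee $W$. Since $|N'|\ge n/k>r$, the group $N'$ contains a filling-voter. This voter approves at least $k-1$ members of $W$, so $\ell=k$, and therefore $N'=N$. In particular, as $k\ge2$, every committee satisfies JR. It remains to show that a hitting set of size at most $h$ exists if and only if some committee violates EJR+.

$(\Rightarrow)$ Let $H$ be a hitting set of size $h$, and let $W=H\cup\{z\}$. Every voter disapproves some member of $W$, and every voter approves $d\notin W$. Thus $(d,k,N)$ is a violation.

$(\Leftarrow)$ Suppose that a committee $W$ has a violation. As shown above, $\ell=k$ and $N'=N$, so every voter disapproves some member of $W$. Hence $W$ contains $z$ and meets every $S_j$. Thus $W\cap U$ is a hitting set of size at most $k-1=h$.

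The construction takes polynomial time and $k=h+1$, so it proves both NP-hardness and W[2]-hardness. $\square$

Example 2.1 is the election obtained from $S_1=\{u_1,u_2\}$, $S_2=\{u_2,u_3\}$, and $h=1$.

After their theorem, Boehmer et al. remark that hardness persists when EJR+ is replaced by 2-EJR+. The elections above have violations only for $\ell=k$, so we recover this remark by a separate short reduction.

**Proposition 3.2.** *Fix $t\ge2$. Deciding whether an election with $k\ge t$ has a committee that satisfies JR and violates $t$-EJR+ is NP-complete, and W[2]-hard for the parameter $k$.*

### 3.2 Distances Between Proportional Committees

The next problem asks how far apart two committees satisfying an axiom X can be.

> **X-Diff-Committees**
>
> **Input:** An election $(N,C,A,k)$ and an integer $k'\le k$.
>
> **Question:** Do committees $W_1,W_2$ exist that both satisfy X and have $|W_1\setminus W_2|\ge k'$?

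**Theorem 3.3.** *Fix $k'\ge2$ and let X be JR or EJR+. Then X-Diff-Committees is NP-complete, and W[2]-hard for the parameter $k$.*

This implies Theorem 3.3 of Boehmer et al. Their reduction starts from Exact Cover by 3-Sets on $3k$ elements, which is fixed-parameter tractable in $k$, so it too does not give parameterized hardness as written. We keep their block structure and start from Hitting Set instead.

### 3.3 Candidate Containment

The last problem prescribes two members of the committee.

> **2-Candidates-X**
>
> **Input:** An election $(N,C,A,k)$ and a two-element set $C'\subseteq C$.
>
> **Question:** Can $C'$ be extended to a committee satisfying X?

**Theorem 3.4.** *Let X be JR or EJR+. Then 2-Candidates-X is NP-complete, and W[2]-hard for the parameter $k$.*

This implies Theorem 3.5 of Boehmer et al., whose proof uses a further construction and a claim from Bredereck et al. [2019]. We reuse the construction behind Theorem 3.3 with a different committee size.

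## 4 Conclusion

The hardness of telling JR from EJR+ already arises from a single demand of EJR+, the one made by the whole electorate. Isolating this demand gives a short proof and a stronger parameterized lower bound. Our main reduction uses ballots that contain almost all candidates, so a natural next step is to study the problem when every ballot is short.

## A Missing Proofs

Membership in NP was shown in Section 2. Each reduction below runs in polynomial time and has $k\le h+2$, so it remains to check correctness.

We may assume that $h$ and $r$ are at least any fixed constant. Indeed, adding a new element $x$ and the set $\{x\}$ while increasing $h$ by one preserves the answer. Throughout, we assume $r\ge2$.

**Observation A.1.** *Suppose that $q=n/k$ is an integer and that $q-1$ voters have ballot $\{b\}$. Then a JR committee that omits $b$ represents every other approver of $b$.*

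*Proof.* An unrepresented further approver would form, with these $q-1$ voters, a group $N'$ for which $(b,1,N')$ is a violation. $\square$

### A.1 Missing Proof for JR versus $t$-EJR+

*Proof of Proposition 3.2.* Assume $h\ge t$. With new elements $d$ and $z$, set $C=U\cup\{d,z\}$ and $k=h+1\ge3$. The voters are as follows:

- For each $j\in[r]$, one voter has ballot $S_j\cup\{d\}$.
- There are $r-1$ voters with ballot $\{d\}$ and $r+1$ voters with ballot $\{d,z\}$.
- There are $(k-3)r$ voters with an empty ballot.

Then $n/k=r$, and $d$ is the only candidate with at least $2r$ approvers.

$(\Rightarrow)$ Let $H$ be a hitting set of size $h$, and let $W=H\cup\{z\}$. Only $r-1$ voters with nonempty ballots are unrepresented, so $W$ satisfies JR. The $2r$ voters in the second item all approve $d\notin W$, and each approves at most one member of $W$. They give a violation with $\ell=2\le t$.

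$(\Leftarrow)$ Let $W$ satisfy JR and have a violation $(c,\ell,N')$. Then $\ell\ge2$, so $c=d$ and $d\notin W$. By Observation A.1, $W$ contains $z$ and meets every $S_j$. Thus $W\cap U$ is a hitting set of size at most $h$. $\square$

### A.2 Missing Proofs for X-Diff-Committees and 2-Candidates-X

For $k\ge2$, we define an election $\mathcal I_k$ with committee size $k$. Let $q=(k-1)r$. The candidates are the elements of $U$, a set $B$ of $k-1$ new candidates, and two more new candidates $z_1,z_2$. The voters are as follows:

- For each $b\in B$ and $j\in[r]$, there is a *set-voter* with ballot $S_j\cup\{b\}$.
- For each $b\in B$, there are $q-1$ voters with ballot $\{b\}$.
- There are $k-1$ voters with ballot $\{z_1,z_2\}$.

Thus $n=q+(k-1)(q-1)+(k-1)=kq$.

**Lemma A.2.** *In $\mathcal I_k$, JR and EJR+ coincide. A committee $W$ satisfies them if and only if $B\subseteq W$ or $W\cap U$ is a hitting set.*

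*Proof.* There are $q$ set-voters. Since $k-1<q$, each candidate has at most $q-1$ approvers among the other voters. Hence no candidate has $2q$ approvers, and the axioms coincide.

If $B\subseteq W$ or $W\cap U$ is a hitting set, then all set-voters are represented. Each candidate then has at most $q-1$ unrepresented approvers, so $W$ satisfies JR. Conversely, if $W$ satisfies JR and omits some $b\in B$, then $W$ meets every $S_j$ by Observation A.1. $\square$

*Proof of Theorem 3.3.* Assume $h\ge k'$ and use the election $\mathcal I_h$.

$(\Rightarrow)$ If $H$ is a hitting set of size $h$, then $H$ and $B\cup\{z_1\}$ are disjoint committees of size $h\ge k'$. Both satisfy X by Lemma A.2.

$(\Leftarrow)$ Let $W_1,W_2$ satisfy X, with $|W_1\setminus W_2|\ge k'\ge2$. They share at most $h-2$ candidates, so they cannot both contain the $h-1$ candidates of $B$. By Lemma A.2, one of them contains a hitting set, which has size at most $h$. $\square$

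*Proof of Theorem 3.4.* Use the election $\mathcal I_{h+2}$ with $C'=\{z_1,z_2\}$.

$(\Rightarrow)$ If $H$ is a hitting set of size $h$, then the committee $H\cup C'$ satisfies X by Lemma A.2.

$(\Leftarrow)$ Let $W\supseteq C'$ be a committee satisfying X. It has only $h$ members outside $C'$, while $|B|=h+1$, so $B\not\subseteq W$. By Lemma A.2, $W\cap U$ is a hitting set, and it has size at most $h$. $\square$
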